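# The Query Complexity of Semiparametric Efficient Estimation by Reproducing Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations of a black-box criterion are needed to estimate the $p$-dimensional parameter of a semiparametric model efficiently from $n$ observations. A *query* returns one value or one directional derivative of the criterion at one observation. We consider smooth criteria with a strongly convex expectation, whose true parameter and least favorable directions lie in a known ball of a kernel space.

If the Gaussian process of the kernel is continuous, $pn$ queries suffice, provided that the expected criterion is smooth in the Hilbert norm or that a preliminary estimator with error $o_P(n^{-1/4})$ is supplied. For the class in which all regularity conditions are stated in the Hilbert norm, we prove matching lower bounds against all adaptive algorithms. With kernel eigenvalues of order $j^{-2\alpha}$, uniformly efficient estimation from $N_n$ queries is possible exactly when $\liminf N_n/n\ge p$ for $\alpha>1/2$, when $N_n/(n\log n)\to\infty$ for $\alpha=1/2$, and when $N_n/n^{1/(2\alpha)}\to\infty$ for $1/4<\alpha<1/2$. For $\alpha\le1/4$ it is impossible. In the same class we characterize all eigenvalue sequences for which $O(n)$ queries suffice.

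**Key Words:** Semiparametric efficiency, reproducing kernel Hilbert space, query complexity, stochastic approximation

## 1. Introduction

Many statistical models combine a parameter of interest $\theta\in\mathbb R^p$ with a nuisance parameter $\eta$ in a Hilbert space $\mathcal H$. We observe i.i.d. $Z_1,\dots,Z_n$, and the true parameter minimizes an expected criterion:
$$(\theta_0,\eta_0)=\arg\min_{(\theta,\eta)}E[m(Z,\theta,\eta)].$$
When $m$ is a negative log-likelihood, efficient estimation of $\theta$ rests on the efficient score
$$\{I-B(B^*B)^{-1}B^*\}\,\dot\ell_\theta, \tag{1}$$
where $\dot\ell_\theta$ is the score for $\theta$ and $B$ is the score operator for $\eta$ (van der Vaart (2000), Chapter 25). This projection often has no closed form.

Several methods replace the analytical derivation of (1) by a computation; see Carone *et al.* (2019), Cho *et al.* (2023), Agrawal *et al.* (2024) and van der Laan *et al.* (2025). Imaizumi (n.d.) made a particularly economical proposal. It differentiates the criterion in a *single* nuisance direction at each observation, and then recovers $B$ with a reproducing kernel. The proposal requires $B$ to have a special integral form, and it raises a general question. If $B$ has no known form and $B^*$ cannot be applied, how many directional derivatives does efficient estimation need?

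We answer this question for smooth, strongly convex problems. Our estimator probes the criterion along Gaussian random functions built from the kernel. Under the conditions of Theorem 1, it is efficient with $pn$ queries in total. The same number is needed for a $p$-dimensional Gaussian location model, so the infinite-dimensional nuisance parameter adds no cost. For a scalar parameter this is one derivative per observation.

For criteria that are regular in the Hilbert norm, Theorem 2 identifies exactly the kernels with this property. Theorem 3 gives the necessary and sufficient budget for every polynomial decay of the eigenvalues. In particular, for $1/4<\alpha\le1/2$ efficient estimation is statistically possible, but no algorithm achieves it uniformly with a bounded number of queries per observation.

The main difficulty is that one direction per observation carries little information about $\eta$. Near $\alpha=1/2$ our pilot estimators have error only slightly below $n^{-1/6}$, far from the usual requirement $o(n^{-1/4})$. We therefore correct the second-order bias. The correction involves two equations with an unknown operator, and we solve them accurately only in the directions that affect $\theta$.

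Section 2 gives the model and the assumptions. Section 3 presents the estimator and the theorems, Section 4 treats examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminary

### 2.1 Semiparametric model

Write $\gamma=(\theta,\eta)\in\Gamma=\mathbb R^p\times\mathcal H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $(e_j)_{j\ge1}$ be an orthonormal basis whose first $p$ elements are the coordinate vectors of $\theta$. Fix $1=\mu_1=\dots=\mu_p\ge\mu_{p+1}\ge\dots>0$ with $\mu_j\to0$, and put
$$\|\gamma\|_\mu^2=\sum_j\frac{\langle\gamma,e_j\rangle^2}{\mu_j},\qquad \Gamma_\mu=\{\|\gamma\|_\mu<\infty\},\qquad \mathcal B=\{\|\gamma\|_\mu\le R\},\qquad q(t)=\#\{j:\mu_j\ge t\}.$$
If $(\mu_j,e_j)_{j>p}$ is the Mercer system of a kernel in $L^2$, then $\|\eta\|_\mu$ is the norm of its reproducing kernel Hilbert space (RKHS). A Sobolev space of order $s$ in $d$ variables has $\mu_j\asymp j^{-2\alpha}$ with $\alpha=s/d$.

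We also fix a norm $\|\cdot\|_*$ on $\Gamma_\mu$ with $\|f\|\le\|f\|_*\le C_0\|f\|_\mu$. The two main choices are the supremum norm and $\|\cdot\|$ itself.

### 2.2 Regularity conditions

A *problem* consists of a criterion $m$ and a law $P$ of $Z$. Let $M(\gamma)=E[m(Z,\gamma)]$, and let $D^jm(z,\gamma)[f_1,\dots,f_j]$ be the $j$th Gateaux derivative in $\gamma$. We take all these maps to be jointly measurable. Fix $c_0>0$ and $\beta\in[0,1]$.

**Assumption 1.** *On each finite-dimensional subspace of $\Gamma_\mu$, $m(z,\cdot)$ is $C^3$ and $M$ is $C^4$. For $\gamma\in\mathcal B$ and $j=1,2,3$, we have $D^jM=E[D^jm]$ and*
$$\|D^jm(Z,\gamma)[f_1,\dots,f_j]\|_{L^2(P)}\le C_0\|f_1\|\prod_{i=2}^j\|f_i\|_*.$$

**Assumption 2.** *For $\gamma\in\mathcal B$, $f,f'\in\Gamma_\mu$ and $h,h'\in2\mathcal B$,*
$$c_0\|f\|^2\le D^2M(\gamma)[f,f]\le C_0\|f\|^2,$$
$$|D^3M(\gamma)[f,f',h]|+|D^4M(\gamma)[f,f',h,h']|\le C_0\|f\|\|f'\|\|h\|^\beta.$$

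Thus $D^2M(\gamma)$ defines a bounded invertible operator $H_\gamma$ on $\Gamma$. The case $\beta=0$ is the weakest condition. The case $\beta=1$ means that $M$ is smooth in the Hilbert norm, and it includes quadratic criteria.

**Assumption 3.** *There is $\gamma_0\in\mathcal B$ with $DM(\gamma_0)=0$, and $v_l:=H_{\gamma_0}^{-1}e_l\in\mathcal B$ for $l=1,\dots,p$.*

The $v_l$ are the least favorable directions. We do not assume that $H_\gamma$ is local, that it commutes with the kernel, or that it preserves $\Gamma_\mu$.

Let $\mathcal P$ be the class of all problems satisfying Assumptions 1–3 with the given norms and constants. When $\|\cdot\|_*=\|\cdot\|$ and $\beta=1$, we call it the *Hilbert class* $\mathcal P_H$.

### 2.3 Semiparametric efficient estimation from queries

Define
$$\psi_l(Z)=-Dm(Z,\gamma_0)[v_l],\qquad \psi=(\psi_1,\dots,\psi_p).$$
In a regular, correctly specified likelihood model, $\psi_l$ is a score whose covariance with the score in direction $f$ equals $\langle e_l,f\rangle$. Hence $\psi$ is the efficient influence function, that is, (1) multiplied by the inverse of its covariance. For other criteria it is the usual sandwich influence function of the M-estimand.

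We call $\hat\theta_n$ *efficient on a class* if, for every $x>0$,
$$\sup_{(m,P)}\ \Pr\Big(\sqrt n\,\Big|\hat\theta_n-\theta_0-\frac1n\sum_{i=1}^n\psi(Z_i)\Big|>x\Big)\to0, \tag{2}$$
where the supremum runs over that class.

A *query* specifies $i\le n$, $j\in\{0,1,2,3\}$ and $\gamma,f_1,\dots,f_j\in\Gamma_\mu$. Its answer is the real number $D^jm(Z_i,\gamma)[f_1,\dots,f_j]$. We treat derivatives as exact; each is a limit of difference quotients of $2^j$ values of $m$.

An estimator *with budget $N_n$* knows the class and accesses the problem through at most $N_n$ queries. It may randomize, choose queries adaptively, return to earlier observations, and do unlimited computation between queries.

## 3. Proposed method

### 3.1 Kernel probes

Let $K$ be a nonnegative operator of finite rank, diagonal in $(e_j)$. For a linear functional $G$ on $\Gamma_\mu$ and an integer $r\ge1$, define
$$\mathrm{Probe}_K(G)=\frac1r\sum_{j=1}^rG(f_j)f_j,\qquad f_1,\dots,f_r\ \text{i.i.d. }\mathcal N(0,K).$$
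The directions are drawn afresh at each use. The main case is $r=1$.

The next condition concerns only the kernel. Let $\xi_j$ be i.i.d. standard normal variables.

**Assumption 4.** *As $t\downarrow0$,*
$$\tau(t):=E\Big\|\sum_{j:\,\mu_j\ge t^2}\min(\mu_j,t)^{1/2}\,\xi_je_j\Big\|_*^2\to0.$$

This holds whenever the series $\sum_j\mu_j^{1/2}\xi_je_j$ is Cauchy in mean square for $\|\cdot\|_*$. Indeed, any fixed number of terms vanishes as $t\downarrow0$. For the remaining terms, Jensen's inequality shows that shrinking the coefficients of a Gaussian sum cannot increase its mean squared norm.

For the Hilbert norm it is therefore enough that $\sum_j\mu_j<\infty$. For the supremum norm on a compact subset of $\mathbb R^d$, with a reference probability measure of full support, it is enough that the Gaussian process of the kernel has continuous paths (Ledoux and Talagrand (1991), Chapter 3). Every Hölder continuous kernel has this property.

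Since $\|\cdot\|\le\|\cdot\|_*$, Assumption 4 implies
$$t\,q(t)\le\tau(t)\to0. \tag{3}$$

### 3.2 Estimation steps

We estimate each coordinate of $\theta$ separately. Fix $l$, and write $a=e_l$ and $v_0=v_l$. The method uses the fact that $\theta_{0,l}$ is the value of $\langle a,\gamma\rangle-DM(\gamma)[v]$ at its critical point $(\gamma_0,v_0)$.

Take $\varepsilon\in(0,1/16)$ and $n_0=\lfloor\varepsilon n\rfloor$. Form disjoint blocks of observations $I_1,\dots,I_5$ of size $n_0$ and $I_6$ of size $n-8n_0$. Observations are renumbered from 1 within each block.

**(i) Obtain pilots.** Let $k\ge1$ attain
$$\varrho_n^2=\min_k\Big\{\mu_{k+1}+\frac{k+k^2/r}{n}\Big\},$$
and let $Q$ be the orthogonal projection onto the span of $e_1,\dots,e_k$. Starting from $x_1=0$, iterate
$$x_{i+1}=\mathrm{Proj}_{\mathcal B\cap Q\Gamma}\Big(x_i-\frac{2}{c_0(i+1)}\mathrm{Probe}_Q(G_i)\Big) \tag{4}$$
and return $x_{n_0+1}$. The projection is taken in $\|\cdot\|$.

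- On $I_1$, use $G_i(f)=Dm(Z_i,x_i)[f]$. Call the result $\tilde\gamma$.
- On $I_2$, use $G_i(f)=D^2m(Z_i,\tilde\gamma)[x_i,f]-\langle a,f\rangle$. Call the result $\tilde v$.

Any other estimator of $\gamma_0$ may instead be applied to $I_1$. Its projection onto $\mathcal B$ then serves as $\tilde\gamma$.

**(ii) Solve two Newton equations.** Put
$$\lambda=\frac{\varepsilon}{\sqrt n},\qquad s=\frac1{\lambda n_0},\qquad Ke_j=\min(\mu_j,n^{-1/3})\,1\{\mu_j\ge\lambda\}\,e_j.$$
Given a linear functional $\ell(Z)$, start from $u_1=0$, iterate
$$u_{i+1}=u_i-s\,\mathrm{Probe}_K\big(D^2m(Z_i,\tilde\gamma)[u_i,\cdot]-\ell(Z_i)\big), \tag{5}$$
and return $\bar u=n_0^{-1}\sum_{i\le n_0}u_i$.

- On $I_3$, use $\ell(Z)=-Dm(Z,\tilde\gamma)[\cdot]$. Call the result $\hat\delta$.
- On $I_4$, use $\ell(Z)=\langle a,\cdot\rangle-D^2m(Z,\tilde\gamma)[\tilde v,\cdot]-D^3m(Z,\tilde\gamma)[\hat\delta,\tilde v,\cdot]$. Call the result $\hat\zeta$.

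**(iii) Combine.** Writing $\mathbb P_I$ for the average over a block $I$, set
$$\hat\theta_l=\langle a,\tilde\gamma\rangle-\mathbb P_{I_6}Dm(Z,\tilde\gamma)[\tilde v]+\frac12\mathbb P_{I_5}\Big\{\langle a,\hat\delta\rangle-D^2m(Z,\tilde\gamma)[\hat\delta,\tilde v]-Dm(Z,\tilde\gamma)[\hat\zeta]\Big\}. \tag{6}$$

On $I_4$, the two second derivatives form a single query in direction $u_i+\tilde v$. One coordinate therefore costs $(6r+2)n_0+n-8n_0\le rn$ queries, and the whole vector costs at most $prn$. Finally, we let $\varepsilon=\varepsilon_n$ tend to zero slowly.

### 3.3 Theory underlying the method

**Theorem 1.** *Let Assumption 4 hold and take $r=1$. In each case below there is a sequence $\varepsilon_n\to0$ for which (6) is efficient and uses at most $pn$ queries.*

*(a) Suppose $q(t)=o(t^{-(1+\beta)/2})$, which is automatic when $\beta=1$. Then the estimator uses queries alone and is efficient on $\mathcal P$.*

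*(b) Let $\beta$ be arbitrary. Suppose that an estimator of $\gamma_0$ with $\|\cdot\|$-error $o_P(n^{-1/4})$, uniformly on some $\mathcal P'\subset\mathcal P$, is supplied for step (i) and its cost is not counted. Then (6) is efficient on $\mathcal P'$. Here Assumptions 1 and 2 are needed only for $\gamma\in\mathcal B$ within a fixed $\|\cdot\|$-distance of $\gamma_0$.*

All but $o(n)$ of these queries are first derivatives. The next two theorems concern the Hilbert class. In both, $R\ge2$, and $c_0$ is small enough and $C_0$ large enough in terms of $R$.

**Theorem 2.** *Every estimator that is efficient on $\mathcal P_H$ has $\liminf N_n/n\ge p$. Moreover, the following are equivalent.*

1. *There is an efficient estimator on $\mathcal P_H$ with budget $pn$.*
2. *There is an efficient estimator on $\mathcal P_H$ with budget $O(n)$.*
3. *$\sum_{j:\,t^2\le\mu_j\le t}\mu_j\to0$ as $t\downarrow0$.*
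4. *Assumption 4 holds.*

**Theorem 3.** *Let $\mu_j\asymp j^{-2\alpha}$. An efficient estimator on $\mathcal P_H$ with budget $N_n$ exists if and only if the following condition holds.*

| Smoothness | Condition on the budget |
|---|---|
| $\alpha>1/2$ | $\liminf N_n/n\ge p$ |
| $\alpha=1/2$ | $N_n/(n\log n)\to\infty$ |
| $1/4<\alpha<1/2$ | $N_n/n^{1/(2\alpha)}\to\infty$ |
| $0<\alpha\le1/4$ | no budget suffices |

*If $N_n=o(n^{1/(2\alpha)})$, no estimator is even uniformly $\sqrt n$-consistent on $\mathcal P_H$.*

The bound $pn$ comes from a Gaussian location model. The other lower bounds come from correctly specified logistic regressions. They remain valid if all responses and all values of the covariate of interest are revealed at no cost.

### 3.4 Relation with existing methods

The idea of combining one derivative per observation with a reproducing kernel is due to Imaizumi (n.d.). That method fixes the direction in advance and assumes that $B$ is a weighted kernel integral operator. Its empirical projection $G(G^TG)^{-1}G^T$ uses a square matrix $G$, so it is the identity whenever it is defined. We use none of its theorems. Our estimator never reconstructs $B$, and its final directions depend on earlier answers.

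The automatic methods cited in Section 1 concern how to compute or avoid the influence function. The first two terms of (6) form the familiar one-step estimator, treated for general M-estimands by van der Laan *et al.* (2025). To our knowledge, this literature has no sharp bounds on the number of evaluations of the criterion.

The closest results on derivative-free inference are in finite dimension $d$. Chen *et al.* (2024) show that averaged random-direction Kiefer–Wolfowitz estimators lose efficiency, and that $d+1$ function values per observation restore it for the full vector. Schmidt-Hieber and Koolen (2023) obtain the rate $d^2/n$, up to logarithms, for a regression vector observed through queries. In Theorem 1 the dimension is infinite, and only the dimension of the target enters the cost.

Several of our tools are established. Gaussian search directions are studied by Nesterov and Spokoiny (2017), and Gaussian process probes of operators by Boullé and Townsend (2023). Recursion (5) follows Polyak and Juditsky (1992) and Dieuleveut and Bach (2016). Second-order corrections and the threshold $1/4$ go back to Bickel and Ritov (1988), Birgé and Massart (1995) and Robins *et al.* (2008). For undersmoothing on separate subsamples, see Newey and Robins (2018).

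An elbow at $1/2$ was found by Butucea *et al.* (2023) for the integrated squared density under sequentially interactive local privacy. They also use a first-stage estimate as the direction of a second-stage measurement. Our setting has an unknown Hessian operator and a nonlinear criterion, and it requires the exact efficient variance. Our lower bounds also allow repeated access to each observation and leave no logarithmic gap.

## 4. Examples

Here $\|\cdot\|_*$ uses the supremum norm for $\eta$. Assumption 3 is a smoothness condition on the true problem and is assumed throughout.

### 4.1 Partially linear model

Let $m=\frac12(Y-\theta^TX_1-\eta(X_2))^2$. Suppose that $X_2$ has a density bounded above and below on a compact set, that $X_1$ and $E[Y^2|X_2]$ are bounded, and that $E[\mathrm{Var}(X_1|X_2)]$ is nonsingular. Then Assumptions 1 and 2 hold with $\beta=1$, since derivatives of order three and higher vanish.

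Assumption 3 asks that $\eta_0$ and $E[X_1|X_2=\cdot]$ have bounded RKHS norms. Theorem 1(a) applies for every Hölder continuous kernel.

### 4.2 Cox model

Let $\eta$ be the log baseline hazard on $[0,1]$, and
$$m=-\Delta\{\theta^TX+\eta(T)\}+\int_0^Te^{\theta^TX+\eta(t)}dt.$$
Assume conditionally independent censoring, bounded $X$ with nonsingular covariance, and $\Pr(T=1|X)$ bounded below. Use the cosine basis with $\mu_j\asymp j^{-2\alpha}$, $\alpha>1/2$.

Derivatives of order at least two are integrals of products of the directions against a bounded weight. Since $\|h\|_\infty\le C\|h\|^{1-1/(2\alpha)}$ on $2\mathcal B$, Assumptions 1 and 2 hold with $\beta=1-1/(2\alpha)$. Theorem 1(a) applies for $\alpha>3/4$. Given a preliminary estimator, Theorem 1(b) applies for all $\alpha>1/2$.

### 4.3 Copula model

Let two variables on $[0,1]$ have marginal densities proportional to $e^{\eta_1}$ and $e^{\eta_2}$, with $\int\eta_j=0$ and the kernel of Section 4.2. Suppose that the copula density is positive and jointly $C^4$ in $\theta$ and its arguments on the closed square. Suppose also that its Fisher information is nonsingular. The Frank family qualifies, while the Clayton family does not.

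The negative log-likelihood is $-\eta_1(x_1)-\eta_2(x_2)$ plus a smooth function of $\theta$ and four integrals of the $e^{\eta_j}$. The chain rule gives the upper bounds in Assumptions 1 and 2 near $\gamma_0$, with $\beta=0$.

The score in direction $(f_\theta,f_1,f_2)$ has conditional mean $f_j(X_j)-Ef_j(X_j)$ given $X_j$. Its $L^2$ norm therefore controls $\|f_1\|$ and $\|f_2\|$, and then also $|f_\theta|$. Hence the Hessian is bounded below at $\gamma_0$, and by continuity nearby in $\mathcal B$. Given a preliminary estimator, the local form of Theorem 1(b) applies.

## 5. Conclusion

Under the conditions of Theorem 1, efficient estimation costs one directional derivative per observation and per parameter of interest. In the Hilbert class we have characterized the kernels for which this is possible, and found the exact order of the budget for all polynomially decaying eigenvalues.

The lower bounds are worst-case statements about queries. They do not restrict methods that use the analytical form of a particular model or receive full gradients. Ill-posed Hessians and adaptation to an unknown kernel are not covered.

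## Appendix A. Proofs of the upper bounds

Constants $C$ depend only on $R,c_0,C_0$. Limits are taken as $n\to\infty$ with $\varepsilon$ fixed, uniformly over the class. We identify bounded linear functionals with elements of $\Gamma$, and write
$$H=H_{\tilde\gamma},\qquad\delta=\gamma_0-\tilde\gamma,\qquad\zeta=v_0-\tilde v,\qquad d=\|\delta\|+\|\zeta\|.$$

### A.1 Probes and pilots

**Lemma 1.** *Let $G$ be independent of the probe directions, and let $X=\mathrm{Probe}_K(G)$. Then $E\langle X,w\rangle=EG(Kw)$ for all $w\in\Gamma$. Moreover:*

*(a) If $EG(f)^2\le\sigma^2\|f\|^2$ for all $f$, then $E\langle X,w\rangle^2\le\sigma^2\{\|Kw\|^2+3r^{-1}\operatorname{tr}K\,\langle Kw,w\rangle\}$.*

*(b) If $EG(f)^2\le\sigma^2\|f\|_*^2$ for all $f$, then $E\langle X,w\rangle^2\le3\sigma^2E\|f_1\|_*^2\,\langle Kw,w\rangle$.*

*Proof.* Given $G$, the pair $(G(f_1),\langle f_1,w\rangle)$ is centered Gaussian. Its product has mean $G(Kw)$ and second moment at most $3E[G(f_1)^2|G]\langle Kw,w\rangle$. Also, $\langle X,w\rangle$ is an average of $r$ conditionally independent copies of this product. The mean-variance decomposition gives (a), and convexity gives (b). ∎

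**Lemma 2.** *If $\tilde\gamma$ is computed by (4), then $E\|\delta\|^2\le C\varrho_n^2/\varepsilon$. For any $\tilde\gamma\in\mathcal B$ computed from $I_1$, we have $E[\|\zeta\|^2\mid\tilde\gamma]\le C(\varrho_n^2/\varepsilon+\|\delta\|^2)$.*

*Proof.* For the first run, put $F=M$ and $x^\circ=Q\gamma_0$. For the second, condition on $\tilde\gamma$ and put $F(v)=\frac12\langle Hv,v\rangle-\langle a,v\rangle$ and $x^\circ=Qv_0$. In both cases $x^\circ\in\mathcal B\cap Q\Gamma$.

Given the past, $G_i$ has mean $DF(x_i)$, and $EG_i(f)^2\le C\|f\|^2$ because $\|x_i\|_*\le C$. By Lemma 1(a), the probe has mean squared norm at most $C(k+k^2/r)$.

Let $b=\|DF(x^\circ)\|$. Strong convexity gives
$$2DF(x_i)[x_i-x^\circ]\ge c_0\|x_i-x^\circ\|^2-b^2/c_0.$$
Projection is nonexpansive, so $a_i=E\|x_i-x^\circ\|^2$ satisfies
$$a_{i+1}\le\frac{i-1}{i+1}a_i+\frac{Cb^2}{i+1}+\frac{C(k+k^2/r)}{(i+1)^2}.$$
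Multiplying by $i(i+1)$ and summing yields $a_{n_0+1}\le Cb^2+C(k+k^2/r)/n_0$.

Every $x\in\mathcal B$ has $\|x-Qx\|^2\le R^2\mu_{k+1}$. Hence $b^2\le C\mu_{k+1}$ in the first run. In the second run,
$$DF(x^\circ)=H(Qv_0-v_0)+(H-H_{\gamma_0})v_0,$$
and the last term has norm at most $C\|\delta\|$ by Assumption 2. Both claims follow. ∎

### A.2 The averaged recursion

From now on $K$ is the operator of step (ii). For $f\sim\mathcal N(0,K)$, put
$$\tau_n=E\|f\|_*^2,\qquad\chi_n=n^{-1/3}+\frac{\tau_n}r,\qquad\nu_n=s^2n_0\operatorname{tr}K^2+\frac{s\,q(\lambda)\tau_n}r.$$
Also define
$$|w|_\lambda^2=\langle w,(K+\lambda)^{-1}w\rangle,\qquad\Phi=\frac1{n_0}\sum_{j=0}^{n_0-1}(I-sKH)^j.$$
The next lemma shows that the residual of (5) is very small in every fixed direction $w$ with bounded $|w|_\lambda$, even when $\bar u$ converges slowly in norm.

**Lemma 3.** *Condition on $\tilde\gamma$. Suppose that $r=1$ or $\|\cdot\|_*=\|\cdot\|$, and that $s$ and $\nu_n$ are below a sufficiently small constant. Suppose that, for some $u^*\in\Gamma$ and all $f$,*
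$$E\,\ell(Z)[f]=\langle Hu^*,f\rangle,\qquad E\,\ell(Z)[f]^2\le\sigma^2\|f\|_*^2.$$
*Then $E\bar u=(I-\Phi)u^*$, the operator $H\Phi$ is self-adjoint, and for all $w,w'\in\Gamma$,*
$$|\langle Hw,\Phi w'\rangle|\le C\lambda|w|_\lambda|w'|_\lambda,\qquad\|\Phi w\|^2\le C\lambda|w|_\lambda^2, \tag{7}$$
$$E\langle Hw,\bar u-E\bar u\rangle^2\le C(\sigma^2+\|u^*\|^2)\,\chi_n|w|_\lambda^2/n_0, \tag{8}$$
$$E\|\bar u\|^2\le C(\|u^*\|^2+\sigma^2\nu_n). \tag{9}$$

*Proof.* Let $S=H^{1/2}KH^{1/2}$, so that $0\le sS\le I$, and let $y_i=H^{1/2}(u_i-u^*)$. Then
$$y_{i+1}=(I-sS)y_i-sH^{1/2}\Xi_i, \tag{10}$$
where the $\Xi_i$ are martingale differences. By Assumption 1 and Lemma 1, the conditional covariance of $\Xi_i$ is at most
$$C(\sigma^2+\|u_i\|^2)\,\Omega,\qquad\Omega=K^2+(\tau_n/r)K\le\chi_nK.$$

Put $U_i=\max_{i'\le i}E\|u_{i'}\|^2$. Iterating (10) gives
$$E\|y_{i+1}\|^2\le\|y_1\|^2+C(\sigma^2+U_i)\,s^2\sum_{j<n_0}\operatorname{tr}\{(I-sS)^{2j}H^{1/2}\Omega H^{1/2}\}.$$
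The term $K^2$ of $\Omega$ contributes at most $C_0n_0\operatorname{tr}K^2$ to the sum. The operator $S$ has $q(\lambda)$ nonzero eigenvalues $x$, and each satisfies $\sum_jx(1-sx)^{2j}\le1/s$. So the other term contributes at most $q(\lambda)\tau_n/(rs)$.

It follows that $U_{i+1}\le C\|u^*\|^2+C\nu_n(\sigma^2+U_i)$. For small $\nu_n$, induction gives $U_{n_0}\le C(\|u^*\|^2+\sigma^2\nu_n)$. This proves (9).

Next let $\varphi(x)=n_0^{-1}\sum_{j<n_0}(1-sx)^j$. Then $H^{1/2}\Phi=\varphi(S)H^{1/2}$, which gives the formula for $E\bar u$ and the self-adjointness of $H\Phi$. On $[0,1/s]$,
$$0\le\varphi(x)\le\min(1,\lambda/x)\le\frac{2\lambda}{x+\lambda}.$$
Since inversion reverses the order of positive operators,
$$H^{1/2}(S+\lambda)^{-1}H^{1/2}=(K+\lambda H^{-1})^{-1}\le C(K+\lambda)^{-1}. \tag{11}$$
These two displays, the Cauchy–Schwarz inequality and $\varphi^2\le\varphi$ give (7).

Finally, (10) gives $H^{1/2}(\bar u-E\bar u)=-s\sum_{i<n_0}\varphi_i(S)H^{1/2}\Xi_i$, where each $\varphi_i$ is a partial sum of $\varphi$. The left side of (8) is therefore at most
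$$C(\sigma^2+U_{n_0})\,\chi_n\,s^2n_0\,\langle S\varphi(S)^2H^{1/2}w,H^{1/2}w\rangle.$$
Now use $x\varphi(x)^2\le4\lambda^2/(x+\lambda)$, inequality (11), and $s^2n_0\lambda^2=1/n_0$. ∎

### A.3 Expansion of the estimator

**Proposition 1.** *Suppose that $r=1$ or $\|\cdot\|_*=\|\cdot\|$, and that $\sum_j\mu_j^2<\infty$. Suppose that for each fixed $\varepsilon$,*
$$\frac{\tau_n}r\Big(1+\frac{q(\lambda)}{\sqrt n}\Big)\to0,\qquad n^{1/3}d^2+\sqrt n\,\|\delta\|^2d^\beta=o_P(1). \tag{12}$$
*Then (6) is efficient for some $\varepsilon_n\to0$.*

*Proof.* By dominated convergence, $\operatorname{tr}K^2\to0$. Thus $\chi_n\to0$ and $\nu_n\to0$, and Lemma 3 applies for large $n$.

Condition on the pilots. Outside an event of vanishing probability, the second expression in (12) is bounded by a deterministic null sequence. We assume this bound, so that $\omega:=\|\delta\|^2d^\beta=o(n^{-1/2})$. Define
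$$g=DM(\tilde\gamma),\qquad b=a-H\tilde v,\qquad\langle Tf,f'\rangle=D^3M(\tilde\gamma)[f,f',\tilde v].$$
The operator $T$ is self-adjoint, and $\|T\|\le C$.

*Step 1: expansion of the target.* Let $\gamma_t=\tilde\gamma+t\delta$, $v^t=\tilde v+t\zeta$ and $L(t)=\langle a,\gamma_t\rangle-DM(\gamma_t)[v^t]$. Then
$$L(1)=\theta_{0,l},\qquad L'(1)=0,\qquad L'(0)=\langle b,\delta\rangle-\langle g,\zeta\rangle,$$
$$L'''(t)=-D^4M(\gamma_t)[\delta,\delta,\delta,v^t]-3D^3M(\gamma_t)[\delta,\delta,\zeta]=O(\omega).$$
The trapezoidal rule for $\int_0^1L'$ gives
$$\theta_{0,l}=\langle a,\tilde\gamma\rangle-\langle g,\tilde v\rangle+\tfrac12\{\langle b,\delta\rangle-\langle g,\zeta\rangle\}+O(\omega). \tag{13}$$

*Step 2: the exact Newton step.* Taylor expansion of the equations $DM(\gamma_0)=0$ and $H_{\gamma_0}v_0=a$ gives
$$-g=H\delta+\rho_1,\qquad b=H\zeta+T\delta+\rho_2,$$
where
$$\langle\rho_1,f\rangle=\int_0^1(1-t)D^3M(\gamma_t)[f,\delta,\delta]\,dt,$$
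$$\langle\rho_2,f\rangle=\int_0^1(1-t)\{D^4M(\gamma_t)[f,\delta,\delta,v^t]+2D^3M(\gamma_t)[f,\delta,\zeta]\}\,dt.$$
By Assumption 2 and the symmetry of the derivatives, each of $\|\rho_1\|^2$, $\|\rho_2\|^2$, $|\langle\rho_1,\zeta\rangle|$ and $|\langle\rho_2,\delta\rangle|$ is $O(\omega)$.

Define $\delta^\circ=-H^{-1}g$ and $\zeta^\circ=H^{-1}(b-T\delta^\circ)$. Then
$$H(\delta^\circ-\delta)=\rho_1,\qquad H(\zeta^\circ-\zeta)=\rho_2-T(\delta^\circ-\delta).$$
Both differences therefore have squared norm $O(\omega)$. Substituting $b=H\zeta^\circ+T\delta^\circ$ and $-g=H\delta^\circ$, we obtain
$$\langle b,\delta^\circ-\delta\rangle-\langle g,\zeta^\circ-\zeta\rangle=\langle\zeta^\circ,\rho_1\rangle+\langle\delta^\circ,\rho_2\rangle=O(\omega). \tag{14}$$

The $j$th diagonal entry of $K+\lambda$ is at least $\lambda$, and also at least $\min(\mu_j,n^{-1/3})$. Hence
$$|w|_\lambda^2\le\|w\|^2/\lambda,\qquad|w|_\lambda^2\le\|w\|_\mu^2+n^{1/3}\|w\|^2. \tag{15}$$
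Apply the second bound to $\delta,\zeta\in2\mathcal B$, and the first to $\delta^\circ-\delta$ and $\zeta^\circ-\zeta$. For large $n$ this gives
$$|\delta^\circ|_\lambda+|\zeta^\circ|_\lambda\le C,\qquad\|\delta^\circ\|+\|\zeta^\circ\|=o(1). \tag{16}$$

*Step 3: the computed Newton step.* On $I_3$, Lemma 3 applies with $u^*=\delta^\circ$ and $\sigma\le C$. On $I_4$, conditionally on $\hat\delta$, it applies with
$$u^*=\zeta^\circ-H^{-1}T(\hat\delta-\delta^\circ),\qquad\sigma\le C(1+\|\hat\delta\|).$$
By (9) and (16),
$$E\|\hat\delta\|^2+E\|\hat\zeta\|^2\to0. \tag{17}$$

Let $\bar\zeta=E[\hat\zeta\mid\hat\delta]=(I-\Phi)\{\zeta^\circ-H^{-1}T(\hat\delta-\delta^\circ)\}$, and put
$$w=\zeta^\circ+H^{-1}T\Phi\delta^\circ.$$
By (7), (16) and the first bound in (15), $|w|_\lambda\le C$. The self-adjointness of $H\Phi$ gives the identity
$$\langle b,\hat\delta-\delta^\circ\rangle-\langle g,\hat\zeta-\zeta^\circ\rangle=\langle Hw,\hat\delta-\delta^\circ\rangle-\langle H\delta^\circ,\Phi\zeta^\circ\rangle+\langle H\delta^\circ,\hat\zeta-\bar\zeta\rangle.$$
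In deriving it, the two terms $\pm\langle T\delta^\circ,\hat\delta-\delta^\circ\rangle$ cancel. This is why $T$ need not preserve smoothness.

Now write $\hat\delta-\delta^\circ=(\hat\delta-E\hat\delta)-\Phi\delta^\circ$. By (7), the deterministic terms are at most $C\lambda$ in absolute value. By (8) and (17), the centered terms have second moment at most $C\chi_n/n_0=o(1/n)$. Thus
$$|\langle b,\hat\delta-\delta^\circ\rangle-\langle g,\hat\zeta-\zeta^\circ\rangle|\le C\varepsilon n^{-1/2}+o_P(n^{-1/2}). \tag{18}$$

*Step 4: the final averages.* Given steps (i) and (ii), the mean of (6) is
$$\langle a,\tilde\gamma\rangle-\langle g,\tilde v\rangle+\tfrac12\{\langle b,\hat\delta\rangle-\langle g,\hat\zeta\rangle\}.$$
By (13), (14) and (18), it is within $C\varepsilon n^{-1/2}+o_P(n^{-1/2})$ of $\theta_{0,l}$.

The average over $I_5$ has conditional variance at most $C(\|\hat\delta\|^2+\|\hat\zeta\|^2)/n_0$, which is $o_P(1/n)$ by (17). By Assumption 1, $\|Dm(Z,\tilde\gamma)[\tilde v]+\psi_l\|_{L^2(P)}\le Cd\to0$. So the centered contribution of $I_6$ is $\mathbb P_{I_6}\psi_l+o_P(n^{-1/2})$. The difference between $\mathbb P_{I_6}\psi_l$ and the full sample mean of $\psi_l$ has variance $(|I_6|^{-1}-n^{-1})E\psi_l^2\le C\varepsilon/n$.

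For each coordinate, the limit superior in (2) is therefore at most $C\varepsilon/x^2$. Take $\varepsilon=1/j$ and $x=j^{-1/4}$, and let $j\to\infty$ sufficiently slowly with $n$. ∎

### A.4 Proof of Theorem 1

By (3), $j\mu_j\le\mu_jq(\mu_j)\to0$, so $\sum_j\mu_j^2<\infty$. Also $q(\lambda)=o(\sqrt n)$. For large $n$ we have $\lambda\ge n^{-2/3}$, so $\tau_n\le\tau(n^{-1/3})\to0$. This proves the first condition of (12).

In case (a), evaluate the expression defining $\varrho_n^2$ at $k=q(hn^{-1/(2+\beta)})$, with $h>0$ arbitrarily small. This gives $\varrho_n^2=o(n^{-1/(2+\beta)})$. Lemma 2 yields $d^2=o_P(n^{-1/(2+\beta)})$, which implies the second condition of (12).

In case (b), taking $k=q(hn^{-1/3})$ and using (3) gives $\varrho_n^2=o(n^{-1/3})$. Projection onto $\mathcal B$ does not increase the error, so $\|\delta\|^2=o_P(n^{-1/2})$. Lemma 2 again gives (12). Only points between $\tilde\gamma$ and $\gamma_0$ enter the proofs, which justifies the local form of the assumptions. ∎

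### A.5 Sufficiency in Theorem 3

For $\alpha>1/2$, apply Theorem 1(a) to the first $\min(n,\lfloor N_n/p\rfloor)=n(1-o(1))$ observations.

For $1/4<\alpha\le1/2$, take $r=\lfloor N_n/(pn)\rfloor$. Here $\sum_j\mu_j^2<\infty$. For fixed $\varepsilon$, we have $q(\lambda)=O(n^{1/(4\alpha)})$ and $\tau_n\le\sum_{j\le q(\lambda)}\mu_j$. Therefore
$$\tau_n\Big(1+\frac{q(\lambda)}{\sqrt n}\Big)=\begin{cases}O(\log n),&\alpha=1/2,\\ O(n^{1/(2\alpha)-1}),&\alpha<1/2.\end{cases}$$
In both cases this is $o(r)$.

For $k=\lceil n^{1/(6\alpha)}/h\rceil$, the term $\mu_{k+1}$ is at most a constant times $h^{2\alpha}n^{-1/3}$. Since $\alpha>1/4$, we have $k/n=o(n^{-1/3})$. Since $\alpha\le1/2$, we have $k^2/(rn)=o(n^{-1/(6\alpha)})=o(n^{-1/3})$. Letting $h\downarrow0$ gives $\varrho_n^2=o(n^{-1/3})$. Lemma 2 and Proposition 1 complete the proof. ∎

## Appendix B. Proofs of the lower bounds

We use two standard facts about the Kullback–Leibler divergence and the Hellinger distance. They do not increase under measurable maps, and they are jointly lower semicontinuous under weak convergence.

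Our examples reduce queries to linear measurements $\langle X_{i_t},f_t\rangle$ of independent Gaussian vectors with identity covariance. By Gram–Schmidt, we may assume that the directions used for any one observation are orthonormal. We omit redundant measurements and pad the end of the sequence with $f_t=0$. Given the past, each nonzero measurement then carries fresh $\mathcal N(0,1)$ noise. The *transcript* includes the random seed of the algorithm.

### B.1 The bound $pn$

This argument sums divergences over coordinates, as in Arias-Castro *et al.* (2013). Let $Z\sim\mathcal N(\theta_0,I_p)$ with $|\theta_0|\le1$, and let $m(z,\gamma)=\frac12\|\gamma\|^2-z^T\theta$. This problem is in $\mathcal P_H$, with $\psi=Z-\theta_0$. Each query is determined by one linear measurement.

Let $Q_0$ and $Q_l$ be the laws of the transcript under $\theta_0=0$ and $\theta_0=e_l/\sqrt n$. By the chain rule,
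$$\sum_{l=1}^p\mathrm{KL}(Q_0\|Q_l)=\frac1{2n}\sum_tE_0|f_t|^2\le\frac{N_n}{2n}.$$
If $\hat\theta$ is efficient, $\sqrt n\,\hat\theta_l$ tends to $\mathcal N(0,1)$ under $Q_0$ and to $\mathcal N(1,1)$ under $Q_l$. Each divergence thus has limit inferior at least $1/2$, and $\liminf N_n/n\ge p$. ∎

### B.2 A family of logistic regressions

Let $J$ be a finite set of indices larger than $p$, and let $u\in\mathbb R$ and $w\in\mathbb R^J$. Generate $Z=(V,Y,X)$ as follows. The variable $V$ is uniform on $\{\pm1\}$, and
$$\Pr(Y=y\mid V)\propto e^{uyV}\quad(y=\pm1),\qquad X\mid V,Y\sim\mathcal N((V+Y)w,I).$$
Put $W=Ve_1+\sum_{j\in J}X_je_j$, and
$$m(Z,\gamma)=\log\cosh\langle W,\gamma\rangle-Y\langle W,\gamma\rangle+\frac12\sum_{j\notin J\cup\{1\}}\langle\gamma,e_j\rangle^2.$$
The last term only fixes the unused coordinates at zero. By Bayes' formula, $\Pr(Y=y\mid V,X)\propto e^{y\langle W,\gamma_0\rangle}$, where
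$$\theta_{0,1}=u-|w|^2,\qquad\eta_0=w,$$
and the other coordinates vanish.

**Lemma 4.** *There is an absolute constant $b_0\in(0,1)$ such that this problem belongs to $\mathcal P_H$ whenever $|u|+\|w\|_\mu\le b_0$. Along any sequence of such problems with $|u|+|w|\to0$, an efficient estimator satisfies*
$$\sqrt n\,(\hat\theta_1-u+|w|^2)\to\mathcal N(0,1). \tag{19}$$

*Proof.* For $f$ supported on $J\cup\{1\}$, we have $\|\langle W,f\rangle\|_{L^8}\le C\|f\|$ and $E\langle W,f\rangle^2=(1+O(|w|))\|f\|^2$, with absolute constants. The first four derivatives of $\log\cosh$ are bounded. Hölder's inequality then gives all the upper bounds in Assumptions 1 and 2.

For $\gamma\in\mathcal B$, we have $\Pr(|\langle W,\gamma\rangle|>A)\le CR^2/A^2$. By the Cauchy–Schwarz inequality,
$$D^2M(\gamma)[f,f]\ge\operatorname{sech}^2(A)\,(1/2-CR/A)\,\|f\|^2.$$
Taking $A$ large in terms of $R$ proves strong convexity.

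Since $\operatorname{sech}^2$ is Lipschitz, $H_{\gamma_0}=I+O(|u|+|w|)$ in operator norm. Its off-diagonal block $E[\operatorname{sech}^2(\langle W,\gamma_0\rangle)VX]$ has norm $O(|w|)$. To see this, replace the weight by the constant $\operatorname{sech}^2\theta_{0,1}$, at a cost of $O(|w|)$, and note that $|E[VX]|\le2|w|$.

Hence the first coordinate of $v_1$ is $1+O(|u|+|w|)$, and its $J$-part has norm $O(|w|)$. That part is a multiple of $w$, by invariance under the orthogonal maps of $\mathbb R^J$ that fix $w$. It follows that $\|v_1\|_\mu\le1+O(b_0)\le2$. Also $v_l=e_l$ for $2\le l\le p$, and $\gamma_0\in\mathcal B$. This proves Assumption 3.

Finally, $\psi_1=(Y-\tanh\langle W,\gamma_0\rangle)\langle W,v_1\rangle$ has a bounded fourth moment and variance $\langle e_1,v_1\rangle\to1$. Lyapunov's theorem and (2) give (19). ∎

Because (19) holds along every such sequence, it also holds under priors that concentrate on these problems.

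We reveal all $(V_i,Y_i)$ to the algorithm. A query is then determined by at most four linear measurements of one $X_i$. We may therefore assume that there are
$$N'=\min(4N_n,\ n|J|)$$
measurements. Put $h_t=(V_{i_t}+Y_{i_t})f_t$, so that $|h_t|\le2$. Given $w$ and the past, a nonzero measurement has law $\mathcal N(\langle h_t,w\rangle,1)$.

Under a prior $w\sim\mathcal N(0,\Lambda)$, the posterior after $t$ measurements is Gaussian. Denote its mean by $\bar w_t$. Its covariance is
$$\Sigma_t=\Big(\Lambda^{-1}+\sum_{t'\le t}h_{t'}h_{t'}^T\Big)^{-1}\le\Lambda.$$

### B.3 The bound $n^{1/(2\alpha)}$

**Lemma 5.** *Let $u=0$. Let $Q$ and $Q_0$ be the laws of the transcript under $w\sim\mathcal N(0,\sigma^2I)$ and under $w=0$. Then $\mathrm{KL}(Q\|Q_0)\le12nN'\sigma^4$.*

*Proof.* Under $Q$, a nonzero measurement has predictive law $\mathcal N(\langle h_t,\bar w_{t-1}\rangle,1+x_t)$, where $x_t=h_t^T\Sigma_{t-1}h_t\le4\sigma^2$. The chain rule and the inequality $x-\log(1+x)\le x^2/2$ give
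$$\mathrm{KL}(Q\|Q_0)\le2\sum_tE\langle f_t,\bar w_{t-1}\rangle^2+4N'\sigma^4.$$
The sequence $\bar w_t$ is a martingale, and $f_t$ is predictable. Apply Jensen's inequality, and then Bessel's inequality separately for each observation:
$$\sum_tE\langle f_t,\bar w_{t-1}\rangle^2\le E\sum_t\langle f_t,\bar w_{N'}\rangle^2\le nE|\bar w_{N'}|^2.$$
Each increment of $\bar w_t$ has conditional mean squared norm $|\Sigma_{t-1}h_t|^2/(1+x_t)\le4\sigma^4$. Hence $E|\bar w_{N'}|^2\le4N'\sigma^4$, and the claim follows. ∎

Now let $\mu_j\asymp j^{-2\alpha}$. Fix $h>0$ and take
$$J=\Big\{j>p:\mu_j\ge\frac{2h}{b_0^2\sqrt n}\Big\},\qquad\sigma^2=\frac h{|J|\sqrt n}.$$
For large $n$, $|J|\ge c(\sqrt n/h)^{1/(2\alpha)}$, with $c$ independent of $h$. Under the prior, $\sqrt n|w|^2\to h$ in probability, and $\|w\|_\mu\le b_0$ with probability tending to one.

If $\hat\theta$ is efficient, then by (19) $\sqrt n\,\hat\theta_1$ tends to $\mathcal N(-h,1)$ under $Q$ and to $\mathcal N(0,1)$ under $Q_0$. Lemma 5 gives
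$$\frac{h^2}2\le\liminf\frac{12N'h^2}{|J|^2}.$$

Using $N'\le4N_n$, we get $\liminf N_n/n^{1/(2\alpha)}\ge c^2h^{-1/\alpha}/96$. Since $h$ is arbitrary, $N_n/n^{1/(2\alpha)}\to\infty$. Using $N'\le n|J|$ instead, we get $\liminf n/|J|\ge1/24$. For $\alpha\le1/4$ this fails when $h$ is small. This proves necessity in the last two rows of Theorem 3.

If $N_n=o(n^{1/(2\alpha)})$, then $\mathrm{KL}(Q\|Q_0)\to0$ for every $h$, while the two targets differ by $(h+o_P(1))/\sqrt n$. As $h$ can be arbitrarily large, uniform $\sqrt n$-consistency is impossible. ∎

### B.4 The critical case and general kernels

The critical case needs a prior spread over many scales. Put
$$J=\{j:n^{-1/2}\le\mu_j\le n^{-2/5}\},\qquad L_n=\sum_{j\in J}\mu_j.$$

**Proposition 2.** *If an estimator is efficient on $\mathcal P_H$, then $N_n/(nL_n)\to\infty$ along every subsequence on which $L_n$ is bounded away from zero.*

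*Proof.* Work along such a subsequence. Put $b_1=b_0^2/16$ and fix $x>0$. For $h\in[0,b_1]$, let $Q_h$ be the law of the transcript, including all $(V_i,Y_i)$, when
$$u=-\frac{xh}{\sqrt n},\qquad w\sim\mathcal N(0,\operatorname{diag}(\Lambda_j)),\qquad\Lambda_j=\frac{b_1\mu_j^2}{L_n}+\frac{h\mu_j}{L_n\sqrt n}.$$

*The target.* Since $\mu_j\ge n^{-1/2}$, we have $\Lambda_j\le2b_1\mu_j^2/L_n$. Thus $\|w\|_\mu^2$ has mean at most $b_0^2/8$ and variance $O(n^{-2/5})$. The problem belongs to $\mathcal P_H$ with probability tending to one.

Moreover, $E|w|^2=\kappa_n+h/\sqrt n$, where $\kappa_n=b_1\sum_J\mu_j^2/L_n\to0$. The variance of $|w|^2$ is $2\sum_J\Lambda_j^2=O(n^{-6/5})=o(1/n)$. By (19),
$$\sqrt n\,(\hat\theta_1+\kappa_n)\to\mathcal N(-(1+x)h,\,1)\quad\text{under }Q_h. \tag{20}$$

*The information.* The density of $Q_h$ with respect to $Q_0$ is positive and smooth in $h$. Its score is the sum of two terms: the score of the $(V_i,Y_i)$, and the posterior mean of the score of $w$. The first has variance at most $x^2$. The two are uncorrelated, because the $(V_i,Y_i)$ are observed and independent of $w$.

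Let $z=\Lambda^{-1/2}w$ and $F=\operatorname{diag}(\Lambda_j'/\Lambda_j)$, where the prime denotes $d/dh$. The score of $w$ is $\frac12(z^TFz-\operatorname{tr}F)$, with variance $\frac12\operatorname{tr}F^2$. The posterior covariance of $z$ is $I-A$, where
$$0\le A\le\Lambda^{1/2}\Big(\sum_th_th_t^T\Big)\Lambda^{1/2}.$$
By the variance formula for Gaussian quadratic forms, the posterior variance of this score is at least
$$\tfrac12\operatorname{tr}\{F(I-A)F(I-A)\}\ge\tfrac12\operatorname{tr}F^2-\operatorname{tr}(F^2A).$$
The variance of its posterior mean is therefore at most
$$E\operatorname{tr}(F^2A)\le4N'\max_j\frac{(\Lambda_j')^2}{\Lambda_j}\le\frac{16N_n}{b_1nL_n}=:\mathcal I_n.$$
So the Fisher information of $(Q_h)$ is at most $x^2+\mathcal I_n$. Integrating the derivative of the square-root density gives
$$\int\big(\sqrt{dQ_h}-\sqrt{dQ_0}\big)^2\le\frac{h^2}4(x^2+\mathcal I_n).$$

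*Comparison.* By (20) and lower semicontinuity,
$$2\big\{1-e^{-(1+x)^2h^2/8}\big\}\le\frac{h^2}4\big(x^2+\liminf\mathcal I_n\big).$$
Divide by $h^2$ and let $h\downarrow0$. This gives $\liminf\mathcal I_n\ge1+2x$. Since $x$ is arbitrary, $\mathcal I_n\to\infty$. ∎

*End of the proof of Theorem 3.* For $\alpha=1/2$ we have $L_n\asymp\log n$, so Proposition 2 gives necessity. The other rows and sufficiency were proved in B.1, B.3 and A.5. ∎

*Proof of Theorem 2.* The first assertion was proved in B.1. Theorem 1(a) gives 4 ⇒ 1, and 1 ⇒ 2 is trivial.

Assume 2. Proposition 2 forces $L_n\to0$. Since $(5/4)^4>2$, for small $t$ the interval $[t^2,t]$ is covered by four intervals $[n^{-1/2},n^{-2/5}]$, whose indices $n$ tend to infinity as $t\downarrow0$. This gives 3.

Assume 3. Then $\#\{j:t/2<\mu_j\le t\}=o(1/t)$, and summing over dyadic intervals gives $tq(t)\to0$. In the Hilbert norm,
$$\tau(t)=\sum_{\mu_j\ge t^2}\min(\mu_j,t)\le tq(t)+\sum_{t^2\le\mu_j\le t}\mu_j\to0,$$
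which is 4. ∎

## References

Agrawal, R., Witty, S., Zane, A. and Bingham, E. (2024) Automated efficient estimation using Monte Carlo efficient influence functions, arXiv:2403.00158.

Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013) On the fundamental limits of adaptive sensing, *IEEE Transactions on Information Theory*, **59**, 472–481.

Bickel, P. J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, **50**, 381–393.

Birgé, L. and Massart, P. (1995) Estimation of integral functionals of a density, *The Annals of Statistics*, **23**, 11–29.

Boullé, N. and Townsend, A. (2023) Learning elliptic partial differential equations with randomized linear algebra, *Foundations of Computational Mathematics*, **23**, 709–739.

Butucea, C., Rohde, A. and Steinberger, L. (2023) Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional, *The Annals of Statistics*, **51**; arXiv:2003.04773.

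Carone, M., Luedtke, A. R. and van der Laan, M. J. (2019) Toward computerized efficient estimation in infinite-dimensional models, *Journal of the American Statistical Association*, **114**; arXiv:1608.08717.

Chen, X., Lai, Z., Li, H. and Zhang, Y. (2024) Online statistical inference for stochastic optimization via Kiefer-Wolfowitz methods, *Journal of the American Statistical Association*, **119**; arXiv:2102.03389.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2023) Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters, arXiv:2306.08598.

Dieuleveut, A. and Bach, F. (2016) Nonparametric stochastic approximation with large step-sizes, *The Annals of Statistics*, **44**, 1363–1399.

Imaizumi, M. (n.d.) Semiparametric efficient estimation by reproducing kernel Hilbert space, manuscript, University of Tokyo.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*, Springer.

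Nesterov, Y. and Spokoiny, V. (2017) Random gradient-free minimization of convex functions, *Foundations of Computational Mathematics*, **17**, 527–566.

Newey, W. K. and Robins, J. M. (2018) Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

Polyak, B. T. and Juditsky, A. B. (1992) Acceleration of stochastic approximation by averaging, *SIAM Journal on Control and Optimization*, **30**, 838–855.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals, in *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, pp. 335–421.

Schmidt-Hieber, J. and Koolen, W. M. (2023) Hebbian learning inspired estimation of the linear regression parameters from queries, arXiv:2311.03483.

van der Laan, L., Bibaut, A., Kallus, N. and Luedtke, A. (2025) Automatic debiased machine learning for functionals of nonparametric M-estimands, arXiv:2501.11868.

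van der Vaart, A. W. (2000) *Asymptotic Statistics*, Cambridge University Press.
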